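# A Short Proof of the Optimal Complexity of Strongly Convex Min-Min Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a smooth, strongly convex function $f(x,y)$ whose two blocks of variables have condition numbers $\kappa_x$ and $\kappa_y$. Kovalev, Gasnikov and Malinovsky proved that their Block Accelerated Method reaches relative precision $\epsilon$ with $\mathcal O(\sqrt{\kappa_x}\log\frac1\epsilon)$ evaluations of $\nabla_x f$ and $\mathcal O(\sqrt{\kappa_y}\log\frac1\epsilon)$ evaluations of $\nabla_y f$. Their argument combines a long Lyapunov computation with an imported theorem on optimal gradient norm reduction. We give a short, self-contained proof. The Lyapunov inequality, with its original constants, follows from one elementary lemma. The imported theorem is replaced by an induction whose step is a single chain of inequalities. The main observation is that the method's stopping criterion reproduces itself: after one run of Nesterov's method, meeting it with regularization $8\sigma$ is enough to meet it with regularization $\sigma$.

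## 1 INTRODUCTION

When an optimization problem has several parts, one would like to query each part only as often as its own conditioning requires. For sums of functions, this is achieved by gradient sliding [Lan, 2016]. For two blocks of variables, that is, for the *min-min* problem

$$\min_{x\in\mathbb R^{d_x},\,y\in\mathbb R^{d_y}} f(x,y), \tag{1}$$

it is achieved by the Block Accelerated Method (BAM) of Kovalev, Gasnikov and Malinovsky [2022]. This paper simplifies the proof of their result.

### 1.1 PROBLEM SETUP AND OVERVIEW OF MAIN RESULT

Let $f$ be differentiable. For $z=(x,y)$ and $z'=(x',y')$, write
$$D_f(z',z)=f(z')-f(z)-\langle\nabla f(z),z'-z\rangle.$$
The assumptions are those of Kovalev et al. [2022].

**Assumption 1.1** (smoothness). There are $L_x,L_y>0$ such that, for all $z,z'$,
$$D_f(z',z)\le \frac{L_x}{2}\|x'-x\|^2+\frac{L_y}{2}\|y'-y\|^2. \tag{2}$$

**Assumption 1.2** (strong convexity). There are $\mu_x,\mu_y>0$ such that, for all $z,z'$,
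$$D_f(z',z)\ge \frac{\mu_x}{2}\|x'-x\|^2+\frac{\mu_y}{2}\|y'-y\|^2. \tag{3}$$

Let $z^*=(x^*,y^*)$ be the minimizer, $f^*=f(z^*)$, $\kappa_x=L_x/\mu_x\ge1$ and $\kappa_y=L_y/\mu_y\ge1$.

We prove the main theorem of Kovalev et al. [2022] with the same algorithm, parameters, Lyapunov function and rate (Theorem 2.2). We also prove the resulting complexity bound with explicit constants. For every $\epsilon\in(0,1)$, a deterministic method reduces $f-f^*$ to an $\epsilon$-fraction of its initial value using at most

$$\boxed{\begin{array}{c} 2\sqrt{\kappa_x}\,\log_2\frac3\epsilon\ \text{ evaluations of }\nabla_x f\\ \text{and}\\ 40\sqrt{\kappa_y}\,\log_2\frac3\epsilon\ \text{ evaluations of }\nabla_y f.\end{array}}$$

The proofs quote only one fact. A differentiable convex function $h$ on $\mathbb R^d$ has an $L$-Lipschitz gradient if and only if $D_h(b,a)\le\frac L2\|b-a\|^2$ for all $a,b$ [Nesterov, 2018, Theorem 2.1.5]. We call such a function *$L$-smooth*.

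### 1.2 RELATED WORKS

**The original proof.** The argument of Kovalev et al. [2022] has three parts:

1. A Lyapunov inequality is derived by a block-by-block computation several pages long.
2. An $\mathcal O(1/T^2)$ bound on the gradient norm is imported from Nesterov et al. [2021]. It rests on running Nesterov's method and then OGM-G, which needs its own analysis [Kim and Fessler, 2021, Diakonikolas and Wang, 2022].
3. This bound, which involves the exact solution of the inner problem, is converted into the stopping criterion of BAM.

We shorten the first part and replace the other two by one induction.

**Accelerated proximal methods.** The stopping criterion is a relative error condition of the type introduced by Solodov and Svaiter [1999]. Monteiro and Svaiter [2013] combined such conditions with acceleration. Strongly convex versions appear in Alves [2021] and Barré et al. [2021]; see also d'Aspremont et al. [2021]. Our Lemma 2.1 is a compact form of the one-step estimate behind these works and Nesterov's estimate sequences, and we do not claim it as a new principle. Our point is that BAM fits it exactly after a rescaling. Kovalev et al. [2022] themselves use such a rescaling when discussing randomized coordinate descent, though not in their analysis of BAM.

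**Growing regularization.** The idea of making gradients small by adding ever stronger quadratics, centered at successive approximate solutions, is due to Allen-Zhu [2018]. The closest work to our inner algorithm is the accumulative regularization method of Lan, Ouyang and Zhang [2023], which attains the optimal gradient norm rate without OGM-G. When unrolled, our Algorithm 2 is a variant of their scheme.

Their proof compares the exact minimizers of consecutive subproblems, bounds the drift of the centers, establishes a contraction of distances, and sums the resulting errors. Using it inside BAM would still require part 3 above. For saddle-point problems, Podlipnova et al. [2026] obtain relative inner accuracy without logarithmic overhead from a routine that halves the distance to the solution.

What is new here, to our knowledge, is the use of the stopping criterion itself as the induction hypothesis, with Nesterov's bound applied at the *final output* of the recursion. The analysis of the inner algorithm then needs no minimizers, no distance contraction and no summation of errors.

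## 2 MAIN ALGORITHM

Algorithm 1 is BAM. Its last two updates, which Kovalev et al. [2022] state implicitly, are written in solved form.

> **Algorithm 1** Block Accelerated Method (BAM) [Kovalev et al., 2022]
>
> **Parameters:** $\eta_x,\eta_y>0$, $\alpha\in(0,1]$
>
> **Input:** $x^0=\overline x^0$, $y^0=\overline y^0$
>
> **for** $k=0,1,\dots,K-1$ **do**
>
> 1. $\underline x^k=\alpha x^k+(1-\alpha)\overline x^k$ and $\underline y^k=\alpha y^k+(1-\alpha)\overline y^k$
> 2. find $\overline y^{k+1}$ such that
> $$\|\nabla_yf(\underline x^k,\overline y^{k+1})+(\eta_y\alpha)^{-1}(\overline y^{k+1}-\underline y^k)\|\le(\eta_y\alpha)^{-1}\|\overline y^{k+1}-\underline y^k\| \tag{4}$$
> 3. $\overline x^{k+1}=\underline x^k-\eta_x\alpha\nabla_xf(\underline x^k,\overline y^{k+1})$
> 4. $x^{k+1}=\big(x^k+\alpha\underline x^k-\eta_x\nabla_xf(\underline x^k,\overline y^{k+1})\big)/(1+\alpha)$
> 5. $y^{k+1}=\big(y^k+\alpha\overline y^{k+1}-\eta_y\nabla_yf(\underline x^k,\overline y^{k+1})\big)/(1+\alpha)$

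Criterion (4) has two useful forms. For $\sigma>0$ and any vectors $g,u,w$, squaring and expanding shows that

$$\|g+\sigma(w-u)\|\le\sigma\|w-u\|\quad\Longleftrightarrow\quad\|g\|^2\le2\sigma\langle g,u-w\rangle. \tag{5}$$

The following lemma describes an accelerated step in which the gradient is taken at an arbitrary point $w$. It serves for both the outer and the inner loop. Proofs of all numbered statements are in Appendix A.

**Lemma 2.1.** *Let $F$ be differentiable and $\mu$-strongly convex with $\mu\ge0$. Let $\alpha\in(0,1]$ and $\gamma>0$. Given points $z,\overline z,w$, put*
$$g=\nabla F(w),\qquad \underline z=\alpha z+(1-\alpha)\overline z,\qquad z^+=\frac{\gamma z+\alpha\mu w-\alpha g}{\gamma+\alpha\mu}.$$
*Suppose that a point $\overline z^+$ satisfies*
$$F(\overline z^+)\le F(w)+\langle g,\underline z-w\rangle-\frac{\alpha^2}{2\gamma}\|g\|^2. \tag{6}$$
*Then, for every point $c$,*
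$$F(\overline z^+)-F(c)+\frac{\gamma+\alpha\mu}{2}\|z^+-c\|^2\le(1-\alpha)\big(F(\overline z)-F(c)\big)+\frac\gamma2\|z-c\|^2. \tag{7}$$

In BAM, the gradient step supplies the $x$-part of the term $\|g\|^2$ in (6), and criterion (4) supplies the $y$-part. This gives the main theorem.

**Theorem 2.2** (Kovalev et al., 2022, Theorem 2.2). *Let Assumptions 1.1 and 1.2 hold. Choose*
$$\alpha=\sqrt{\frac{\mu_x}{L_x}},\qquad \eta_x=\frac{\alpha}{\mu_x}=\frac1{\sqrt{\mu_xL_x}},\qquad\eta_y=\frac\alpha{\mu_y}, \tag{8}$$
*and define*
$$\Psi^k=(1+\alpha)\left(\eta_x^{-1}\|x^k-x^*\|^2+\eta_y^{-1}\|y^k-y^*\|^2\right)+\frac2\alpha\left(f(\overline x^k,\overline y^k)-f^*\right).$$
*Then, for any choice of the points $\overline y^{k+1}$ satisfying (4), the iterates of Algorithm 1 obey*
$$\Psi^{k+1}\le(1+\alpha)^{-1}\Psi^k. \tag{9}$$

## 3 INNER ALGORITHM

It remains to meet criterion (4) without losing a logarithmic factor. In general terms, we are given a convex $L$-smooth function $h$, a center $u$ and a number $\sigma>0$. We must find $w$ with

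$$\|\nabla h(w)+\sigma(w-u)\|\le\sigma\|w-u\|. \tag{10}$$

Our only subroutine is a standard form of the accelerated gradient method of Nesterov [1983]. Let $\mathrm{NAG}(F,M,u,N)$ be the point $\overline z_N$ obtained from $z_0=\overline z_0=u$ by setting, for $i=1,\dots,N$,

$$w_i=\frac{2z_{i-1}+(i-1)\overline z_{i-1}}{i+1},\qquad \overline z_i=w_i-\frac1M\nabla F(w_i),\qquad z_i=z_{i-1}-\frac{i}{2M}\nabla F(w_i).$$

Its classical guarantee follows from Lemma 2.1. We need it for every comparison point, not only for a minimizer.

**Lemma 3.1.** *Let $F$ be convex and $M$-smooth, let $N\ge1$, and let $v=\mathrm{NAG}(F,M,u,N)$. Then, for every point $c$,*
$$F(v)-F(c)\le\frac{2M}{N^2}\|u-c\|^2.$$

The inner algorithm runs NAG on the regularized function and then calls itself on that function.

> **Algorithm 2** $\mathrm{Prox}(h,L,u,\sigma)$
>
> 1. **if** $L\le\sigma$, **return** $u-\sigma^{-1}\nabla h(u)$
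> 2. $A=h+\frac\sigma2\|\cdot-u\|^2$
> 3. $v=\mathrm{NAG}(A,2L,u,N)$ with $N=\lceil8\sqrt{L/\sigma}\,\rceil$
> 4. **return** $\mathrm{Prox}(A,2L,v,8\sigma)$

Every function in the recursion is the original $h$ plus a known quadratic. Each of its gradients therefore costs one evaluation of $\nabla h$.

**Theorem 3.2.** *Let $h$ be convex and $L$-smooth, and let $\sigma>0$. For every $u$, Algorithm 2 returns a point $w$ satisfying (10) after at most $1+18\sqrt{L/\sigma}$ evaluations of $\nabla h$.*

**Corollary 3.3.** *Under the conditions of Theorem 2.2, a point satisfying (4) can be computed with at most $1+18\sqrt{\kappa_y/\kappa_x}$ evaluations of $\nabla_yf$ and none of $\nabla_xf$.*

## 4 TOTAL COMPLEXITY

We now count the oracle calls. By (3) at $z=z^*$ and by (8),
$$\Psi^0\le\frac{2(2+\alpha)}{\alpha}\big(f(x^0,y^0)-f^*\big)\le\frac6\alpha\big(f(x^0,y^0)-f^*\big).$$
Let $\epsilon\in(0,1)$ and
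$$K=\Big\lceil\sqrt{\kappa_x}\log_2\tfrac3\epsilon\Big\rceil\le2\sqrt{\kappa_x}\log_2\tfrac3\epsilon.$$
Since $1+\alpha\ge2^\alpha$ for $\alpha\in[0,1]$, Theorem 2.2 gives $\Psi^K\le\frac\epsilon3\Psi^0$. Hence
$$f(\overline x^K,\overline y^K)-f^*\le\frac\alpha2\Psi^K\le\epsilon\big(f(x^0,y^0)-f^*\big).$$

Each iteration calls Algorithm 2 once and then evaluates each partial gradient once. So $\nabla_xf$ is evaluated $K$ times. By Corollary 3.3, the number of evaluations of $\nabla_yf$ is at most
$$K\left(2+18\sqrt{\kappa_y/\kappa_x}\right)\le40\max\{\sqrt{\kappa_x},\sqrt{\kappa_y}\}\log_2\tfrac3\epsilon.$$
These are the bounds of Kovalev et al. [2022, Section 4], with explicit constants. The assumptions are symmetric in the two blocks, so we may label the blocks so that $\kappa_x\le\kappa_y$. This proves the boxed statement of Section 1.1.

## 5 DISCUSSION

The proof consists of Lemma 2.1, used twice, and one induction. The outer method is unchanged. The inner solver is different, which the original result permits because it only requires some procedure that meets (4). As in the original paper, optimality of the bounds refers to the classical lower bounds [Nemirovski and Yudin, 1983, Nesterov, 2018], which we do not reprove.

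The gradient norm bound imported by the original proof is now a consequence. Suppose that $h$ has a minimizer $p$ and that $w$ satisfies (10). By (5) and $\langle\nabla h(w),w-p\rangle\ge0$,
$$\|\nabla h(w)\|^2\le2\sigma\langle\nabla h(w),u-p\rangle,\qquad\text{so}\qquad\|\nabla h(w)\|\le2\sigma\|u-p\|.$$
With $\sigma=L/n^2$, Theorem 3.2 thus gives $\|\nabla h(w)\|\le2L\|u-p\|/n^2$ after at most $1+18n$ gradient evaluations. The constant is worse than that of the approach through OGM-G, and we claim no practical speedup.

## References

Zeyuan Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Advances in Neural Information Processing Systems*, 2018.

M. Marques Alves. Variants of the A-HPE and large-step A-HPE algorithms for strongly convex problems with applications to accelerated high-order tensor methods. Preprint, *Optimization Online*, 2021.

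Mathieu Barré, Adrien Taylor, and Francis Bach. A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives. *arXiv:2106.15536*, 2021.

Alexandre d'Aspremont, Damien Scieur, and Adrien Taylor. Acceleration methods. *arXiv:2101.09545*, 2021.

Jelena Diakonikolas and Puqian Wang. Potential function-based framework for minimizing gradients in convex and min-max optimization. *SIAM Journal on Optimization*, 32(3):1668–1697, 2022.

Donghwan Kim and Jeffrey A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications*, 188(1):192–219, 2021.

Dmitry Kovalev, Alexander Gasnikov, and Grigory Malinovsky. An optimal algorithm for strongly convex min-min optimization. *arXiv:2212.14439*, 2022.

Guanghui Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159(1):201–235, 2016.

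Guanghui Lan, Yuyuan Ouyang, and Zhe Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. *arXiv:2310.12139*, 2023.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Yurii Nesterov. A method of solving a convex programming problem with convergence rate $\mathcal O(1/k^2)$. *Doklady Akademii Nauk*, 269:543–547, 1983.

Yurii Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

Yurii Nesterov, Alexander Gasnikov, Sergey Guminov, and Pavel Dvurechensky. Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. *Optimization Methods and Software*, 36(4):773–810, 2021.

Irina Podlipnova, Ivan Dorofeev, Yuriy Dorn, Nhat Trung Nguyen, Ivan Fomin, and Alexander Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. *arXiv:2612.50851*, 2026.

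Renato D. C. Monteiro and Benar F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2):1092–1125, 2013.

Mikhail V. Solodov and Benar F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.

## A PROOFS

*Proof of Lemma 2.1.* The point $z^+$ is the average of $z-\frac\alpha\gamma g$ and $w$ with weights proportional to $\gamma$ and $\alpha\mu$. Convexity of $\|\cdot-c\|^2$ gives
$$\frac{\gamma+\alpha\mu}2\|z^+-c\|^2\le\frac\gamma2\|z-c\|^2-\alpha\langle g,z-c\rangle+\frac{\alpha^2}{2\gamma}\|g\|^2+\frac{\alpha\mu}2\|w-c\|^2.$$
Add (6). The terms in $\|g\|^2$ cancel, and $\underline z-\alpha(z-c)=\alpha c+(1-\alpha)\overline z$, so
$$\begin{aligned}
&F(\overline z^+)+\frac{\gamma+\alpha\mu}2\|z^+-c\|^2-\frac\gamma2\|z-c\|^2\\
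&\qquad\le\alpha\Big[F(w)+\langle g,c-w\rangle+\frac\mu2\|c-w\|^2\Big]+(1-\alpha)\Big[F(w)+\langle g,\overline z-w\rangle\Big].
\end{aligned}$$
By $\mu$-strong convexity, the two brackets are at most $F(c)$ and $F(\overline z)$, respectively. This is (7). $\square$

*Proof of Theorem 2.2.* Pass to the variables $\sqrt{\mu_x}\,x$ and $\sqrt{\mu_y}\,y$. In each block this replaces $(L,\mu,\eta)$ by $(L/\mu,1,\mu\eta)$. It preserves $\alpha$, $\Psi^k$ and every line of Algorithm 1. We may therefore assume that
$$\mu_x=\mu_y=1,\qquad\eta_x=\eta_y=\alpha,\qquad L_x=\alpha^{-2}.$$

Write $z^k=(x^k,y^k)$, and define $\overline z^k$ and $\underline z^k$ likewise. Let $w=(\underline x^k,\overline y^{k+1})$ and $g=(g_x,g_y)=\nabla f(w)$. Applying (2) to step 3 and (5) to step 2 gives
$$f(\overline z^{k+1})\le f(w)-\frac{\alpha^2}2\|g_x\|^2,\qquad\frac{\alpha^2}2\|g_y\|^2\le\langle g_y,\underline y^k-\overline y^{k+1}\rangle=\langle g,\underline z^k-w\rangle.$$
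The sum of these inequalities is (6) with $\gamma=1$. Steps 4 and 5 read $z^{k+1}=(z^k+\alpha w-\alpha g)/(1+\alpha)$. So Lemma 2.1 applies with $F=f$, $\gamma=\mu=1$ and $c=z^*$. Multiplying (7) by $2/\alpha$ and using $1-\alpha\le(1+\alpha)^{-1}$, we obtain
$$\Psi^{k+1}\le\frac{2(1-\alpha)}\alpha\big(f(\overline z^k)-f^*\big)+\frac1\alpha\|z^k-z^*\|^2\le(1+\alpha)^{-1}\Psi^k.\qquad\square$$

*Proof of Lemma 3.1.* Apply Lemma 2.1 to step $i$ with $\mu=0$, $\alpha=\frac2{i+1}$, $\gamma=\frac{4M}{i(i+1)}$ and $w=\underline z=w_i$. Then $\alpha/\gamma=\frac i{2M}$, so $z^+=z_i$. Condition (6) holds because $F(\overline z_i)\le F(w_i)-\frac1{2M}\|\nabla F(w_i)\|^2$ and $\alpha^2/\gamma\le1/M$. Multiplying (7) by $i(i+1)$ shows that
$$i(i+1)\big(F(\overline z_i)-F(c)\big)+2M\|z_i-c\|^2$$
is nonincreasing in $i\ge0$. Comparing $i=N$ with $i=0$ gives the claim. $\square$

*Proof of Theorem 3.2.* Each recursive call divides the ratio $r=L/\sigma$ by $4$, so the recursion terminates. We use induction on its depth, for all inputs at once.

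If $r\le1$, one gradient is evaluated and $\sigma(w-u)=-\nabla h(u)$. The left side of (10) is then
$$\|\nabla h(w)-\nabla h(u)\|\le L\|w-u\|\le\sigma\|w-u\|.$$

If $r>1$, the function $A$ is convex and $2L$-smooth, so the induction hypothesis applies to $w=\mathrm{Prox}(A,2L,v,8\sigma)$. We use, in order, this hypothesis in the second form of (5), convexity of $A$, Lemma 3.1 with $c=w$, and the choice of $N$:
$$\|\nabla A(w)\|^2\le16\sigma\langle\nabla A(w),v-w\rangle\le16\sigma\big(A(v)-A(w)\big)\le\frac{64\sigma L}{N^2}\|u-w\|^2\le\sigma^2\|u-w\|^2.$$
Since $\nabla A(w)=\nabla h(w)+\sigma(w-u)$, this is (10). Finally, $N\le9\sqrt r$, so the number of gradient evaluations is at most
$$9\sqrt r+1+18\sqrt{r/4}=1+18\sqrt r.\qquad\square$$

*Proof of Corollary 3.3.* The function $h=f(\underline x^k,\cdot)$ is convex by (3) and $L_y$-smooth by (2). For $u=\underline y^k$ and $\sigma=(\eta_y\alpha)^{-1}=\mu_y\kappa_x$, condition (10) is exactly (4). Apply Theorem 3.2, noting that $L_y/\sigma=\kappa_y/\kappa_x$. $\square$
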